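\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\sr}{^\star}
\newcommand{\m}{_{\rm m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of semiglobal exponential stability for a distributed discrete-time primal-dual algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ren, Bin, Notarnicola, and Parisini proved that a distributed version of the Arrow-Hurwicz-Uzawa method for constrained consensus optimization is semiglobally exponentially stable. We give a short, self-contained proof of their theorem. It adds two one-step inequalities, one for the squared error and one for a bilinear term that pairs the average primal error with the active multipliers. The resulting quadratic Lyapunov function contracts at every iteration, and no stability result for the centralized method is needed. The proof covers decision variables of any dimension. For stepsize $\gamma$ and $n$ agents, it improves the guaranteed rate from $1-\Theta(\gamma^2)$ to $1-\Theta(\gamma)$, with prefactor $3\sqrt n$. Both orders are optimal.

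\medskip\noindent
\textbf{Keywords} Distributed constrained optimization $\cdot$ Primal-dual methods $\cdot$ Exponential stability $\cdot$ Lyapunov functions
\end{abstract}

\section{Introduction}

\subsection{Problem overview}
A network of agents $\mathcal N:=\{1,\dots,n\}$ has to solve
\begin{equation}\label{problem}
\min_{\theta\in\R^d}\ \sum_{i\in\mathcal N}f_i(\theta)
\qquad\text{subj. to}\quad g_i(\theta)\le0,\quad i\in\mathcal N,
\end{equation}
where $f_i:\R^d\to\R$ and $g_i:\R^d\to\R^{m_i}$ are private to agent $i$. Let $\ell_i(\theta,\lambda_i):=f_i(\theta)+\ip{\lambda_i}{g_i(\theta)}$, and let $\nabla\ell_i$ be its gradient in $\theta$. Ren, Bin, Notarnicola, and Parisini~\cite{RBNP} study the iteration
\begin{equation}\label{agents}
\begin{aligned}
x_i^{t+1}&=x_i^t+\sum_{j\in\mathcal N_i}k_{ij}(x_j^t-x_i^t+z_j^t-z_i^t)-\gamma n\nabla\ell_i(x_i^t,\lambda_i^t),\\
z_i^{t+1}&=z_i^t-\sum_{j\in\mathcal N_i}k_{ij}(x_j^t-x_i^t),\\
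\lambda_i^{t+1}&=\max\{0,\ \lambda_i^t+\gamma g_i(x_i^t)\},\qquad\lambda_i^0\ge0.
\end{aligned}
\end{equation}
Here $\mathcal N_i\subset\mathcal N\setminus\{i\}$ is the set of neighbors of agent $i$, the $k_{ij}>0$ are weights, and $\gamma>0$ is the stepsize. Their main theorem, stated for $d=1$, says that the optimal equilibria are exponentially stable from any given compact set of initial conditions once $\gamma$ is small enough. The purpose of this paper is to prove that theorem more simply.

\subsection{Related Works}
Algorithm~\eqref{agents} combines the primal-dual method of Arrow, Hurwicz, and Uzawa~\cite{AHU} with the consensus scheme of Wang and Elia~\cite{WE}. Bin, Notarnicola, and Parisini analyzed the consensus scheme in~\cite{BNP22}. In~\cite{BNP24} they proved semiglobal exponential stability of the centralized primal-dual method, using a non-quadratic Lyapunov function whose cross term has a weight proportional to $\gamma$.

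To our knowledge, the only earlier proof for~\eqref{agents} is that of~\cite{RBNP}; we refer throughout to the March 2025 version. It imports the estimates of~\cite{BNP24} with modified constants and bounds the effect of the network on them. It then treats two regions of the state space separately, imposes twenty stepsize thresholds, and estimates the time needed to reach a neighborhood where the decay is geometric. Li, Pavel, Antsaklis, and Lin~\cite{LPAL} recently used the same kind of cross term for generalized Nash equilibrium seeking. Their semiglobal result \cite[Thm.~4.1]{LPAL} gives convergence without a rate. General time-scale separation frameworks such as~\cite{CMN} need stability conditions on the centralized method as an input.

The closest work in method concerns centralized \emph{augmented} Lagrangian dynamics. Qu and Li~\cite{QL} used a quadratic Lyapunov function with a constant off-diagonal block for affine constraints. Tang, Qu, and Li~\cite{TQL} extended this approach to nonlinear constraints, and Meng and Li~\cite{ML} treated a discrete-time version. These results do not cover~\eqref{agents}, which is distributed and has no augmentation. However, two ideas used below already appear in~\cite{TQL}: the cross term is built from the constraint gradients at the optimum, and the slack of an inactive constraint damps its multiplier on bounded sets. We also use the average-dispersion coordinates of~\cite{BNP22,RBNP} and the classical monotonicity of the saddle-point operator~\cite{Roc}.

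\subsection{Contribution}
We prove \cite[Thm.~1]{RBNP} in full, with better constants. The only optimization result we quote is the existence of Lagrange multipliers. Three choices make the proof short.
\begin{enumerate}
\item The cross term is bilinear and its weight does not depend on $\gamma$. It therefore yields a decrease of order $\gamma$, which absorbs all terms of order $\gamma^2$ at once. With a weight proportional to $\gamma$, the decrease is itself of order $\gamma^2$ and must be balanced against each of those terms.
\item Only active multipliers enter the cross term. The inactive ones are handled by a scalar comparison that holds on a whole ball of any prescribed radius. This removes the two regions and the entrance time.
\item In a suitable complex coordinate, the linear part of the network dynamics is a Euclidean contraction. The network error then enters the same squared norm as the other errors.
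\end{enumerate}

\subsection{Notation}
Inequalities and maxima of vectors are componentwise. We write $|\cdot|$ for the Euclidean norm, real or complex, and for the induced matrix norm. For $\theta\in\R^d$, let $\1\theta:=(\theta,\dots,\theta)\in(\R^d)^n$. A matrix $K\in\R^{n\times n}$ acts on $\chi\in(\R^d)^n$ by $(K\chi)_i:=\sum_jK_{ij}\chi_j$. The average and the dispersion of $\chi$ are $\chi\m:=\frac1n\sum_i\chi_i$ and $\chi_\perp:=\chi-\1\chi\m$, so that $|\chi|^2=n|\chi\m|^2+|\chi_\perp|^2$. The distance to a set $\mathcal A$ is written $|\cdot|_{\mathcal A}$. A superscript $+$ denotes the value after one iteration.

\section{Main Result}
We list the hypotheses in Section~\ref{sec.ass}, describe the target set in Section~\ref{sec.eq}, and state the theorem in Section~\ref{sec.thm}.

\subsection{Standing Assumptions}\label{sec.ass}
\begin{assumption}\label{A1}
All $f_i$ and all components $g_{i,j}$ of the $g_i$ have locally Lipschitz gradients. The sum $\sum_if_i$ is strongly convex with modulus $\mu_f>0$, each $g_{i,j}$ is convex, and Problem~\eqref{problem} is feasible.
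\end{assumption}

The individual costs $f_i$ need not be convex. Under Assumption~\ref{A1}, Problem~\eqref{problem} has a unique solution $\theta\sr$. Let $\Lambda$ be the set of active indices $(i,j)$, for which $g_{i,j}(\theta\sr)=0$, and let $\mathrm I$ be the set of the remaining ones. Either set may be empty.

\begin{assumption}\label{A2}
The family $\big(\nabla g_{i,j}(\theta\sr)\big)_{(i,j)\in\Lambda}$ is linearly independent.
\end{assumption}

\begin{assumption}\label{A3}
The Laplacian $K\in\R^{n\times n}$, given by $(K\chi)_i=\sum_{j\in\mathcal N_i}k_{ij}(\chi_i-\chi_j)$, is symmetric. Its kernel is spanned by $(1,\dots,1)$ and its eigenvalues lie in $[0,1)$.
\end{assumption}

\begin{remark}\label{rem.smooth}
In~\cite{RBNP}, the smoothness hypothesis is worded as twice continuous differentiability of $\sum_if_i$ and of the $g_i$. The proof there also takes each $\nabla f_i$ to be Lipschitz on compact sets, through its constant $k_0$. Assumption~\ref{A1} makes this explicit. If only the sum of the costs is smooth, the conclusion can fail (Appendix~\ref{app.smooth}).
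\end{remark}

\subsection{Optimality and Equilibria}\label{sec.eq}
Put $m:=\sum_im_i$, $g(x):=(g_i(x_i))_{i\in\mathcal N}\in\R^m$, and $\Phi(x,\lambda):=(\nabla\ell_i(x_i,\lambda_i))_{i\in\mathcal N}$. Then \eqref{agents} reads
\begin{equation}\label{alg}
x^+=x-K(x+z)-\gamma n\Phi(x,\lambda),\qquad
z^+=z+Kx,\qquad
\lambda^+=\max\{0,\lambda+\gamma g(x)\}.
\end{equation}
This is a map of the state space $\mathcal X:=(\R^d)^n\times(\R^d)^n\times(\R_{\ge0})^m$ into itself.

The data are continuously differentiable and the active gradients at the minimizer are independent. Hence the Karush-Kuhn-Tucker theorem \cite[Prop.~3.3.1]{Ber} gives a unique $\lambda\sr\in\R^m$ with
\begin{equation}\label{kkt}
\sum_{i\in\mathcal N}\nabla\ell_i(\theta\sr,\lambda_i\sr)=0,\qquad
\lambda\sr\ge0,\qquad
\lambda\sr_{i,j}=0\ \text{ for }(i,j)\in\mathrm I.
\end{equation}
In particular, $\Phi\sr:=\Phi(\1\theta\sr,\lambda\sr)$ has zero average. By Assumption~\ref{A3}, there is a unique $\bar z$ with zero average such that $K\bar z=-n\Phi\sr$. The set of optimal equilibria considered in~\cite{RBNP} is
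\[
\mathcal A\sr:=\big\{(\1\theta\sr,\ \gamma\bar z+\1s,\ \lambda\sr)\ :\ s\in\R^d\big\}.
\]

\subsection{Stability Result}\label{sec.thm}
\begin{theorem}\label{thm}
Let Assumptions~\ref{A1}--\ref{A3} hold and let $\Xi_0\subset\mathcal X$ be compact. There exist $\bar\gamma,\varepsilon\in(0,1)$ such that, for each $\gamma\in(0,\bar\gamma)$, all solutions of~\eqref{alg} starting in $\Xi_0$ obey
\begin{equation}\label{bound}
|(x^t,z^t,\lambda^t)|_{\mathcal A\sr}\le c\,\mu^t\,|(x^0,z^0,\lambda^0)|_{\mathcal A\sr}\qquad\text{for all }t\ge0,
\end{equation}
with $c=3\sqrt n$ and $\mu=\sqrt{1-\varepsilon\gamma/3}$.
\end{theorem}

The case $d=1$ gives \cite[Thm.~1]{RBNP}. The estimates obtained there have $1-\mu$ of order $\gamma^2$ and a prefactor $c$ that depends on $\gamma$, on $\Xi_0$, and on the problem and network data.

\begin{remark}\label{rem.sharp}
Whether the prefactor can be made independent of $n$ is left open in \cite[Sec.~2.3]{RBNP}. For the distance used in~\eqref{bound}, it cannot. Appendix~\ref{app.sharp} gives, for each $n$, a problem and a set $\Xi_0$ for which \eqref{bound} forces $c\ge\sqrt n/10$ and $\mu\ge1-\gamma$.
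\end{remark}

\section{Stability Analysis}
This section proves Theorem~\ref{thm}. We show that, up to terms of order $\gamma^2$, the squared error dissipates every error component except the active multipliers. A cross term supplies the missing dissipation. Throughout, $\gamma\in(0,1]$.

\subsection{The Core Subsystem}
Let $\omega:=(1+\sqrt{-3})/2\in\mathbb C$ and $\tilde z:=z-\gamma\bar z$. Our error coordinates are
\[
y:=x\m-\theta\sr,\qquad \nu:=\lambda-\lambda\sr,\qquad \zeta:=x_\perp+\omega\tilde z_\perp .
\]
Write $\nu=\nu_\Lambda+\nu_{\mathrm I}$, where the two vectors are supported on $\Lambda$ and on $\mathrm I$. The full error and its directly damped part are
\[
e:=(y,\nu,\zeta),\qquad w:=(y,\nu_{\mathrm I},\zeta),\qquad\text{so that}\quad |e|^2=|w|^2+|\nu_\Lambda|^2 .
\]
The quantity $|\zeta|^2=|x_\perp|^2+\ip{x_\perp}{\tilde z_\perp}+|\tilde z_\perp|^2$ lies between $\frac12$ and $\frac32$ times $|x_\perp|^2+|\tilde z_\perp|^2$. Since $|(x,z,\lambda)|_{\mathcal A\sr}^2=n|y|^2+|\nu|^2+|x_\perp|^2+|\tilde z_\perp|^2$, we get
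\begin{equation}\label{equiv}
|x_\perp|^2\le2|\zeta|^2,\qquad
\tfrac23|e|^2\le|(x,z,\lambda)|_{\mathcal A\sr}^2\le2n|e|^2 .
\end{equation}

\subsection{Preliminary Definitions}
None of the constants chosen here depends on $\gamma$. As $\Xi_0$ is bounded, we can fix $R>0$ such that
\begin{equation}\label{R}
3|e|^2\le R^2\qquad\text{for all }(x,z,\lambda)\in\Xi_0\text{ and all }\gamma\in(0,1].
\end{equation}
Fix $h>0$ such that $g_{i,j}(\theta\sr)\le-hR$ for all $(i,j)\in\mathrm I$. Fix $\delta\in(0,1)$ such that $\delta\le\kappa(1-\kappa)$ for every nonzero eigenvalue $\kappa$ of $K$.

Let $G\in\R^{d\times m}$ have columns $\nabla g_{i,j}(\theta\sr)$. By Assumption~\ref{A2}, $G$ is injective on the vectors supported on $\Lambda$. So there is $J\in\R^{m\times d}$ with
\begin{equation}\label{J}
JG\nu_\Lambda=\nu_\Lambda\qquad\text{for all }\nu\in\R^m.
\end{equation}

The errors $y$, $\nu$, and $\zeta$ will be driven, respectively, by
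\[
p:=\sum_{i\in\mathcal N}\nabla\ell_i(x_i,\lambda_i),\qquad
q:=g(x)-g(\1\theta\sr)-h\nu_{\mathrm I},\qquad
r:=n\big(\Phi(x,\lambda)-\Phi\sr\big)_\perp .
\]
These are functions of $(x,\lambda)$ that do not involve $\gamma$. Let $p_0,q_0$ be the values of $p,q$ at the consensus point $(\1x\m,\lambda)$.

\begin{lemma}\label{lem.lip}
There is $L\ge1$, independent of $\gamma$, such that every state with $|e|\le R$ satisfies
\begin{equation}\label{lip}
|(p,q,r)|\le L|e|,\qquad
|(p-G\nu_\Lambda,\ q)|\le L|w|,\qquad
|(p-p_0,\ q-q_0)|\le L|\zeta| .
\end{equation}
\end{lemma}
\begin{proof}
By Assumption~\ref{A1}, $(p,q,r)$ has a Lipschitz constant $L_0\ge1$ on the closed ball of radius $\sqrt{2n}\,R$ around $(\1\theta\sr,\lambda\sr)$. By~\eqref{equiv}, this ball contains $(x,\lambda)$ and the three points
\[
(\1\theta\sr,\lambda\sr),\qquad(\1\theta\sr,\lambda\sr+\nu_\Lambda),\qquad(\1x\m,\lambda),
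\]
whose distances from $(x,\lambda)$ are at most $\sqrt{2n}$ times $|e|$, $|w|$, and $|\zeta|$, respectively. By~\eqref{kkt}, $(p,q,r)=0$ at the first point and $(p,q)=(G\nu_\Lambda,0)$ at the second. Take $L:=\sqrt{2n}\,L_0$.
\end{proof}

\subsection{The Optimization Dynamics}
Averaging the first equation of~\eqref{alg} removes the term in $K$ and gives
\begin{equation}\label{y}
y^+=y-\gamma p .
\end{equation}
The next lemma contains all that we need about the projection and about convexity.

\begin{lemma}\label{lem.opt}
Every state in $\mathcal X$ with $|e|\le R$ satisfies
\begin{gather}
|\nu^+|\le|\nu+\gamma q|,\qquad|\nu_\Lambda^+-\nu_\Lambda|\le\gamma|q|,\label{nu}\\
\ip{\nu}{q}-\ip{y}{p}\le-\mu_f|y|^2-h|\nu_{\mathrm I}|^2+L|e||\zeta|.\label{mono}
\end{gather}
\end{lemma}
\begin{proof}
We check~\eqref{nu} one index $\alpha=(i,j)$ at a time. If $\alpha\in\Lambda$, then $q_\alpha=g_\alpha(x_i)$, so $|\lambda_\alpha^+-s|\le|\lambda_\alpha+\gamma q_\alpha-s|$ for every $s\ge0$. The choices $s=\lambda_\alpha\sr$ and $s=\lambda_\alpha$ give the two bounds. If $\alpha\in\mathrm I$, then $\nu_\alpha=\lambda_\alpha\in[0,R]$, so $g_\alpha(\theta\sr)+h\nu_\alpha\le0$. This means $g_\alpha(x_i)\le q_\alpha$, and therefore
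\[
0\le\nu_\alpha^+\le\max\{0,\nu_\alpha+\gamma q_\alpha\}\le|\nu_\alpha+\gamma q_\alpha| .
\]

For~\eqref{mono}, let $\ell(\theta,\lambda):=\sum_i\ell_i(\theta,\lambda_i)$. Since $\lambda,\lambda\sr\ge0$, both $\ell(\cdot,\lambda)$ and $\ell(\cdot,\lambda\sr)$ are $\mu_f$-strongly convex. The first has gradient $p_0$ at $x\m$, and the second has gradient $0$ at $\theta\sr$. Hence
\begin{align*}
\ell(x\m,\lambda)-\ell(\theta\sr,\lambda)&\le\ip{y}{p_0}-\tfrac{\mu_f}2|y|^2,\\
\ell(\theta\sr,\lambda\sr)-\ell(x\m,\lambda\sr)&\le-\tfrac{\mu_f}2|y|^2 .
\end{align*}
The left-hand sides add up to $\ip{\nu}{g(\1x\m)-g(\1\theta\sr)}=\ip{\nu}{q_0}+h|\nu_{\mathrm I}|^2$. Thus
\[
\ip{\nu}{q_0}-\ip{y}{p_0}\le-\mu_f|y|^2-h|\nu_{\mathrm I}|^2 .
\]
By~\eqref{lip}, replacing $(p_0,q_0)$ with $(p,q)$ changes the left-hand side by at most $L|e||\zeta|$.
\end{proof}

\subsection{The Network Dynamics}
The choice of $\omega$ merges the two network equations into one.

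\begin{lemma}\label{lem.net}
Every state satisfies $|\zeta^+|\le\sqrt{1-\delta}\,|\zeta|+\gamma|r|$.
\end{lemma}
\begin{proof}
From~\eqref{alg} and $K\bar z=-n\Phi\sr$,
\[
x_\perp^+=x_\perp-K(x_\perp+\tilde z_\perp)-\gamma r,\qquad
\tilde z_\perp^+=\tilde z_\perp+Kx_\perp .
\]
Since $\omega-1=\omega^2$ and $-1=\omega^3$, it follows that
\[
\zeta^+=\zeta+K\big((\omega-1)x_\perp-\tilde z_\perp\big)-\gamma r=\zeta+\omega^2K\zeta-\gamma r .
\]
The vector $\zeta$ has zero average. The space of such vectors has an orthonormal basis of eigenvectors of $K$ with nonzero eigenvalues $\kappa$, and $|1+\omega^2\kappa|^2=1-\kappa+\kappa^2\le1-\delta$ for each of them.
\end{proof}

\subsection{Interconnection of the Two Dynamics}
Define the cross term and two constants by
\[
X:=2\ip{Jy}{\nu_\Lambda},\qquad
a:=\min\{2\mu_f,\ 2h,\ \delta/2\},\qquad
b:=1+|J|L(L+2).
\]

\begin{lemma}\label{lem.two}
Every state in $\mathcal X$ with $|e|\le R$ satisfies
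\begin{align}
|e^+|^2-|e|^2&\le-\gamma a|w|^2+\frac{9L^2}{\delta}\gamma^2|e|^2,\label{energy}\\
X^+-X&\le\gamma b^2|w|^2-\gamma|e|^2 .\label{cross}
\end{align}
\end{lemma}
\begin{proof}
Square and add~\eqref{y}, the first bound in~\eqref{nu}, and the bound of Lemma~\ref{lem.net}. Then apply~\eqref{mono} and~\eqref{lip}:
\begin{align*}
|e^+|^2-|e|^2
&\le2\gamma\big(\ip{\nu}{q}-\ip{y}{p}\big)-\delta|\zeta|^2+2\gamma|r||\zeta|+\gamma^2|(p,q,r)|^2\\
&\le-2\gamma\mu_f|y|^2-2\gamma h|\nu_{\mathrm I}|^2-\delta|\zeta|^2+4\gamma L|e||\zeta|+\gamma^2L^2|e|^2 .
\end{align*}
Since $4\gamma L|e||\zeta|\le\frac\delta2|\zeta|^2+\frac8\delta\gamma^2L^2|e|^2$ and $\gamma,\delta\le1$, this gives~\eqref{energy}.

Next, \eqref{J} and~\eqref{y} give $Jy^+-Jy=-\gamma\nu_\Lambda-\gamma J(p-G\nu_\Lambda)$. From \eqref{lip}, \eqref{y}, and~\eqref{nu} we also have $|y^+|\le(1+L)|e|$ and $|\nu_\Lambda^+-\nu_\Lambda|\le\gamma L|w|$. Therefore
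\begin{align*}
\tfrac12(X^+-X)
&=\ip{Jy^+-Jy}{\nu_\Lambda}+\ip{Jy^+}{\nu_\Lambda^+-\nu_\Lambda}\\
&\le-\gamma|\nu_\Lambda|^2+\gamma|J|L|w||e|+\gamma|J|L(1+L)|w||e|\\
&\le-\gamma|e|^2+\gamma b|w||e|,
\end{align*}
where the last step uses $|\nu_\Lambda|^2=|e|^2-|w|^2\ge|e|^2-|w||e|$. Now $2b|w||e|\le b^2|w|^2+|e|^2$ gives~\eqref{cross}.
\end{proof}

\subsection{Convergence Rate and Exponential Bound}
\begin{proof}[Proof of Theorem~\ref{thm}]
Set
\[
\varepsilon:=\frac a{b^2},\qquad
\bar\gamma:=\frac{\varepsilon\delta}{18L^2},\qquad
V:=|e|^2+\varepsilon X .
\]
Both $\varepsilon$ and $\bar\gamma$ lie in $(0,1)$. Since $|X|\le|J||e|^2$ and $\varepsilon|J|\le a\le\frac12$, every state satisfies
\begin{equation}\label{sandwich}
\tfrac12|e|^2\le V\le\tfrac32|e|^2 .
\end{equation}
Let $\gamma\in(0,\bar\gamma)$, and add $\varepsilon$ times~\eqref{cross} to~\eqref{energy}. The terms in $|w|^2$ cancel, and we obtain
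\begin{equation}\label{decay}
V^+\le V-\frac{\varepsilon\gamma}2|e|^2\le\Big(1-\frac{\varepsilon\gamma}3\Big)V=\mu^2V
\qquad\text{whenever }|e|\le R .
\end{equation}

Take a solution starting in $\Xi_0$, and write $e^t,V^t$ for the values of $e,V$ at time $t$. We claim that $V^t\le\mu^{2t}V^0$ for all $t$. This is trivial for $t=0$. If it holds at time $t$, then \eqref{sandwich} and~\eqref{R} give
\begin{equation}\label{final}
|e^t|^2\le3\mu^{2t}|e^0|^2\le R^2,
\end{equation}
so \eqref{decay} yields the claim at time $t+1$. Hence \eqref{final} holds for all $t$. Finally, by~\eqref{equiv},
\[
|(x^t,z^t,\lambda^t)|_{\mathcal A\sr}^2\le6n\,\mu^{2t}|e^0|^2\le9n\,\mu^{2t}\,|(x^0,z^0,\lambda^0)|_{\mathcal A\sr}^2 .\qedhere
\]
\end{proof}

\section{Conclusions}
Semiglobal exponential stability of Algorithm~\eqref{agents} follows from the two inequalities of Lemma~\ref{lem.two}. Each error component has its own source of decay. Strong convexity damps the average error, constraint slack damps the inactive multipliers, and the spectrum of $K$ damps the network error. Independence of the active gradients lets the cross term pass this decay on to the active multipliers. The initialization set affects the stepsize and the rate only through the two constants $h$ and $L$.

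\appendix
\section{Example for Remark~\ref{rem.smooth}}\label{app.smooth}
Let $n=2$, $d=1$, $g_1=g_2\equiv-1$, and
\[
f_1(\theta)=\tfrac12\theta^2+\tfrac23|\theta|^{3/2},\qquad
f_2(\theta)=\tfrac12\theta^2-\tfrac23|\theta|^{3/2}.
\]
Both costs are continuously differentiable and their sum is $\theta^2$. The quantities $\theta\sr$, $\lambda\sr$, and $\bar z$ all vanish. The state $(\1s,0,0)$, with $s\in(0,1]$, is at distance $\sqrt2\,s$ from $\mathcal A\sr$. Its successor is at distance at least $|x_\perp^+|=2\gamma\sqrt{2s}$. The ratio is unbounded as $s\to0$. So, for every $\gamma>0$, no bound of the form~\eqref{bound} holds on the compact set $\{(\1s,0,0):0\le s\le1\}$.

\section{Example for Remark~\ref{rem.sharp}}\label{app.sharp}
Let $d=1$, $f_i(\theta)=\theta^2/(2n)$, $g_i(\theta)=(\theta-1)/\sqrt n$, and $\gamma\in(0,1)$, with any $K$ satisfying Assumption~\ref{A3}. Again $\theta\sr$, $\lambda\sr$, and $\bar z$ vanish. The states $(\1y,0,\1s/\sqrt n)$ with $s\ge0$ form an invariant set. On this set the distance to $\mathcal A\sr$ is $\sqrt{ny^2+s^2}$, and
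\[
y^+=(1-\gamma)y-\gamma s,\qquad s^+=\max\{0,\ s+\gamma(y-1)\}.
\]
Let $\Xi_0$ consist of the two states given by $(y,s)=(1,0)$ and $(y,s)=(0,1)$. Suppose that \eqref{bound} holds with some $c$ and some $\mu\in(0,1)$.

From $(1,0)$ we get $s^t=0$ and $y^t=(1-\gamma)^t$. Hence $\mu\ge1-\gamma$.

From $(0,1)$, induction gives $-1\le y^t\le0$ and $0\le s^t\le1$. Thus $s^t\ge1-2\gamma t\ge\frac12$ for all $t<T:=\lceil1/(4\gamma)\rceil$, and
\[
-y^T=\gamma\sum_{t=0}^{T-1}(1-\gamma)^{T-1-t}s^t
\ge\frac{1-(1-\gamma)^T}2\ge\frac{1-\exp(-1/4)}2>\frac1{10}.
\]
The initial distance is $1$, so $c\ge\sqrt n/10$.

\end{document}
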